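# On global stabilization of an inverted pendulum on a curved rail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an inverted pendulum whose pivot is driven along a smooth infinite rail in a vertical plane. The inclination of the rail is bounded by a constant less than $\pi/4$, the rod rotates freely, its angle is treated as a real variable, and no bound is imposed on the control. For a horizontal rail, Polekhin found a topological obstruction to global stabilization of the upright position. We determine exactly which rails have such an obstruction. Every rail has two distinguished tractrices, and a locally Lipschitz, time-dependent feedback can make the upright equilibrium uniformly stable and globally attracting if and only if neither tractrix is convex. In this case the feedback can be chosen smooth and periodic in time. In particular, an arbitrarily small bump on a horizontal rail removes the obstruction. We also show that if the inclination is at most $\varepsilon$, then any such feedback must drive the pivot at a speed of order at least $\varepsilon^{-1/2}$ along some solution that starts from rest.

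## 1. Introduction

An obstruction of topological origin is usually expected to survive small changes of the system. For the inverted pendulum on a cart this expectation fails: the possibility of global stabilization depends on the exact shape of the rail.

Bhat and Bernstein [1] showed that a continuous autonomous feedback cannot globally stabilize a mechanical system whose configuration space has a closed manifold as a factor (see [2] for a survey). Their argument does not apply if the controller can count the turns of the rod, since the phase space is then contractible.

Polekhin [3] found an obstruction that remains in this setting. Suppose that the pivot moves along a horizontal line and that the upright equilibrium has a local Lyapunov function. Then for any locally Lipschitz feedback, possibly time-dependent and non-periodic in the angle, some solution never falls and never approaches the equilibrium. The proof uses the Ważewski method [4]. It is related to Whitney's problem on non-falling motions [5–9], which has also been studied with dry friction [10] and with a vertically vibrating pivot [11].

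These results leave open how much the obstruction depends on the straightness of the rail. We answer this question for all smooth infinite rails with inclination bounded by a constant less than $\pi/4$. As in [3], the angle is a real variable. We impose no floor and no bound on the control.

The answer is stated in terms of bicycle tracks [12]. Regard the rod as the frame of a bicycle whose front wheel has followed the rail from infinity. There are two directions of travel, and hence two tracks of the rear wheel. If one of these tractrices is the graph of a convex function, the obstruction persists. If neither is, there is a smooth, time-periodic, memoryless feedback that makes the equilibrium uniformly globally asymptotically stable in all four variables.

Consequently, among the rails of this class that are horizontal outside a bounded set, the straight line is the only one for which Theorem 3.2 of [3] holds. To our knowledge, neither the criterion nor an example of a rail admitting such a feedback has appeared before.

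The necessity of the criterion is proved by the argument of [3], with a tractrix in place of the horizontal position. The proof of sufficiency uses three known ideas:

- Vibration of the pivot produces a force governed by the curvature of a tractrix (Levi [13]; see Bressan and Rampazzo [14] for a general theory).
- Trajectories of a certain first-order system can be followed approximately after a change of time (Bressan and Wang [15]).
- In dimension at least four, open-loop controls given along a curve can be turned into a feedback by general position. Coron [16] used this for local stabilization.

The versions needed here are proved below. The main additional work is to choose the motions continuously in the initial state, and to obtain a single periodic feedback on the whole space.

The paper has three main sections. Section 2 states the criterion and proves its necessity. Section 3 constructs a continuous family of swing-up motions, and Section 4 turns this family into a feedback.

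## 2. Pendulum on a curved rail

Let $r(s)$, $s\in\mathbb R$, be the rail, with $r'=(\cos\alpha,\sin\alpha)$. Throughout the paper we assume that

$$\alpha\in C^\infty(\mathbb R),\qquad \alpha_0:=\sup|\alpha|<\pi/4 .$$

The mass of the pendulum, its length and the acceleration of gravity are set to $1$. Let $q\in\mathbb R$ be the angle between the rod and the horizontal. Put $\varphi=q-\alpha(s)$ and $v=\dot s$. The terms of the Lagrangian that involve $q$ are $\frac12\dot q^2-v\dot q\sin\varphi-\sin q$. With the momentum $J=\dot q-v\sin\varphi$ we obtain

$$
\begin{aligned}
\dot s&=v, & \dot q&=J+v\sin\varphi,\\
\dot v&=u, & \dot J&=-\cos q-vJ\cos\varphi-v^2\sin\varphi\cos\varphi .
\end{aligned}\tag{1}
$$

For $\alpha\equiv0$ this gives $\ddot q=u\sin q-\cos q$, as in [3]. If the pivot is a cart of mass $m>0$ driven by a tangential force $F$, then $(m+\cos^2\varphi)u-F$ is a smooth function of the state. It therefore makes no difference whether $u$ or $F$ is the control.

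We write $x=(s,q,v,J)\in\mathbb R^4$ and $z(q)=(0,q,0,0)$. The equilibrium to be stabilized is $\mu=z(\pi/2)$. The origin $s=0$ can be any point of the rail.

The tractrices of the rail are described by the equation

$$\frac{dq}{ds}=\sin(q-\alpha(s)).\tag{2}$$

**Lemma 2.1.** *Equation (2) has exactly one solution $q_0$ with $|\varphi|\le\pi/2$ for all $s$, and exactly one solution $q_\pi$ with $|\varphi-\pi|\le\pi/2$ for all $s$. Moreover, $|q_0|\le\alpha_0$ and $|q_\pi-\pi|\le\alpha_0$.*

*Proof.* The interval $[-\alpha_0,\alpha_0]$ is invariant as $s$ decreases. A subsequence of the solutions with $q(n)=0$ therefore converges, as $n\to+\infty$, to a solution $q_0$ with values in this interval.

Suppose that two solutions satisfy $|\varphi|\le\pi/2$ and have difference $d\in(0,\pi]$. Then $d'\ge1-\cos d$, so $d$ is unbounded, which is impossible. The substitution $(s,q)\mapsto(-s,q-\pi)$ gives the statements about $q_\pi$. ∎

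Let $\Gamma_0$ and $\Gamma_\pi$ be the curves $r(s)+(\cos q,\sin q)$ with $q=q_0(s)$ and $q=q_\pi(s)$. Their tangent vector is $\cos\varphi\,(\cos q,\sin q)\ne0$, so they are graphs with slope $\tan q$. We call such a tractrix *convex* if it is the graph of a convex function. This means that $dq/ds=\sin\varphi\ge0$ along it.

A feedback $u(x,t)$ is *admissible* if it is continuous and locally Lipschitz in $x$. The equilibrium $\mu$ is *uniformly stable* if every neighborhood $B'$ of $\mu$ contains a neighborhood $B$ such that a solution lying in $B$ at some $t\ge0$ stays in $B'$ afterwards. The Lyapunov function assumed in [3] implies this property.

**Theorem 2.2.** *The following conditions are equivalent.*

*(a) There is an admissible feedback for which $\mu$ is a uniformly stable equilibrium and every solution starting at $t=0$ tends to $\mu$.*

*(b) There is a feedback $u\in C^\infty(\mathbb R^4\times\mathbb R)$, periodic in $t$ and independent of $t$ near $\mu$, for which $\mu$ is a uniformly globally asymptotically stable equilibrium with a Hurwitz linearization.*

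*(c) Neither $\Gamma_0$ nor $\Gamma_\pi$ is convex.*

In case (b), a quadratic function satisfies the Lyapunov conditions L1–L3 of [3]. Clearly (b) implies (a). Sections 3 and 4 show that (c) implies (b). The remaining implication has the following quantitative form.

**Theorem 2.3.** *Let $\mu$ be a uniformly stable equilibrium for an admissible feedback. Suppose that all solutions starting at $t=0$ from the points $z(q)$, $q_0(0)\le q\le q_\pi(0)$, tend to $\mu$. Then (c) holds, and at some moment one of these solutions satisfies*

$$v^2\ge\frac{\cos\alpha_0}{2\alpha_0}.$$

*Proof.* Put $y=q-q_0(s)$. By (1) and (2), $\dot y=J+vy\,g(s,q)$ with $g$ smooth. Hence, at any moment when $y=\dot y=0$, we have $J=0$ and

$$\ddot y=-\cos q_0-v^2\sin\varphi\cos\varphi,\tag{3}$$

whatever the control.

Consider the initial angles in $[q_0(0),\pi/2]$. Those for which $y$ becomes negative form a relatively open set, which contains $q_0(0)$ by (3). Those for which $y>0$ for all $t\ge0$ form a set containing $\pi/2$. This set is also open, because the solutions tend to $\mu$ and $\mu$ is uniformly stable.

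By connectedness, some initial angle belongs to neither set. Along its solution $y\ge0$, and $y(t_1)=0$ for some $t_1>0$. At this moment $\dot y=0$ and $\ddot y\ge0$, so

$$-v^2\sin\varphi\cos\varphi\ge\cos\alpha_0 .$$

Since $|\varphi|\le2\alpha_0<\pi/2$, we obtain the bound on $v^2$ and the inequality $\sin\varphi<0$. Thus $\Gamma_0$ is not convex.

The same argument for $y=q_\pi(s)-q$ gives a point of $\Gamma_\pi$ where $\sin\varphi\cos\varphi>0$. There $\cos\varphi<0$, so again $\sin\varphi<0$. ∎

**Corollary 2.4.**

*(i) If $\alpha$ is non-constant and either is periodic or has equal limits at $\pm\infty$, then (b) holds.*

*(ii) If the rail is convex, that is, $\alpha'\ge0$, then (a) fails for every length of the rod.*

*(iii) If the rail is not convex, then (b) holds for all sufficiently short rods.*

*Proof.* Suppose that functions $\alpha_n$ with $|\alpha_n|\le\alpha_0$ converge locally uniformly to a constant. By compactness and Lemma 2.1, the corresponding functions $q_0$ and $q_\pi-\pi$ converge locally uniformly to the same constant.

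(i) Apply this observation to translates of $\alpha$, or use uniqueness in the periodic case. Each of $q_0$, $q_\pi$ then has equal limits at $\pm\infty$ or is periodic. If one of them were monotone, it would be constant, and by (2) so would $\alpha$.

A rod of length $l$ is reduced to a rod of length $1$ by replacing $\alpha(s)$ with $\alpha(ls)$ and rescaling time.

(ii) Along a solution of (2) we have $\varphi'\le\sin\varphi$. If $\sin\varphi<0$ at a point of $\Gamma_0$, then $\varphi$ leaves $[-\pi/2,\pi/2]$ as $s$ increases. If this happens on $\Gamma_\pi$, then $\varphi$ leaves $[\pi/2,3\pi/2]$ as $s$ decreases. So both tractrices are convex.

(iii) Take $s_1<s_2$ with $\alpha(s_1)>\alpha(s_2)$. As $l\to0$, the values of $q_0$ and $q_\pi-\pi$ for the rescaled rail at $s_i/l$ tend to $\alpha(s_i)$. So for small $l$ neither function is nondecreasing. ∎

## 3. The averaged system

From now on we assume (c).

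A *motion* is a solution of (1) on an interval $[0,T]$, $T\ge0$, with $u\in L^1$. A family of motions is *continuous* if the duration, the initial state and the control depend continuously on the parameter. Here the control is extended by zero and regarded as an element of $L^1(0,\infty)$. We use the same terms for the auxiliary systems below.

The product $\sigma\sigma'$ means $\sigma$ followed by $\sigma'$. The reversed motion $\bar\sigma$ of (1) is $(s,q,-v,-J)(T-t)$, with control $u(T-t)$. A motion from $\mu$ to $\mu$ is *contractible* if a continuous family of such motions joins it to the motion of zero duration. Stationary pieces can be inserted or removed by a continuous deformation, and we do so without comment.

We shall often use *local steering*. Let $e$ be an equilibrium of a smooth system for the zero control, and let the linearization $(\mathsf A,\mathsf B)$ at $e$ be controllable. Then any two points $x,x'$ near $e$ are joined in time $1$ by a motion that depends continuously on $(x,x')$. Its control is zero if the uncontrolled solution already goes from $x$ to $x'$. This follows from the implicit function theorem applied to the controls $\mathsf B^{\top}e^{\mathsf A^{\top}(1-t)}\xi$. For a compact family of such systems, the size of the neighborhood is uniform and the motion is continuous in the parameter.

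Local steering applies to (1) at every $z(q)$ with $\cos q=0$. Indeed, the linearization there is $\delta\ddot s=u$, $\delta\ddot q=\pm(\delta q+u\cos\alpha(0))$, which is controllable.

We begin with the first-order system

$$\frac{ds}{d\tau}=b,\qquad \frac{dq}{d\tau}=b\sin\varphi-k\sin\varphi\cos\varphi .\tag{4}$$

We allow the values $(b,k)=(\pm1,0)$, called *sliding*, and $(b,k)=(0,1)$, called *vibration*. Sliding follows the solutions of (2).

Fix $s_*$ with $\alpha(s_*)\ne0$ and $\alpha'(s_*)\ne1$. Such a point exists: $\alpha\not\equiv0$ by (c), and $\alpha$ would be unbounded if $\alpha'=1$ wherever $\alpha\neq0$. Put

$$y_*=\alpha(s_*)+\pi/2,\qquad K=[-|s_*|,|s_*|]\times[-\pi/2,3\pi/2].$$

**Lemma 3.1.** *For every small $\delta>0$ there is a continuous family of motions of (4), indexed by the initial point $p\in K$, that end in $\{s_*\}\times[y_*-2\delta,y_*+2\delta]$. The duration is zero if $p\in\{s_*\}\times[y_*-\delta,y_*+\delta]$.*

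*Proof.* Label each solution of (2), and each point of its graph, by its value $y$ at $s_*$. By Lemma 2.1, the labels of the points of $K$ form a compact interval

$$I\subset\bigl(q_\pi(s_*)-2\pi,\ q_0(s_*)+2\pi\bigr),$$

and $q_0(s_*)<y_*<q_\pi(s_*)$.

We claim that every solution with label $y\in I$, $y>y_*$, has a point where $\sin2\varphi>0$. Otherwise $\varphi$ stays in one of the intervals $[j\pi-\pi/2,j\pi]$, $j\in\mathbb Z$. By Lemma 2.1 the solution is then $q_0$ or $q_\pi$ modulo $2\pi$, and its label forces it to be $q_\pi$. But by (c), $\sin\varphi$ and $\cos\varphi$ are both negative at some point of $\Gamma_\pi$. This proves the claim. In the same way, the non-convexity of $\Gamma_0$ shows that every solution with label $y\in I$, $y<y_*$, has a point where $\sin2\varphi<0$.

By compactness there are $y_*+2\delta=y_0<\dots<y_n=\max I$ and points $s_1,\dots,s_n$ such that vibration at $s_i$ decreases the label at a nonzero rate on $[y_{i-1},y_i]$.

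Given $p$ with label $y\ge y_*$, first slide to $s_*$. Then proceed as follows.

- If $y\ge y_0$, then for $i=n,\dots,1$ slide to $s_i$, vibrate until the label is at most $y_{i-1}$, and slide back.
- If $y_*+\delta\le y\le y_0$, make the same excursions without vibration, with their lengths multiplied by $(y-y_*-\delta)/\delta$.
- If $y\le y_*+\delta$, stop.

All switching times depend continuously on $p$. Labels below $y_*$ are treated symmetrically. ∎

**Lemma 3.2.** *There is a continuous family of motions $\sigma_q$ of (1) from $z(q)$ to $\mu$, $q\in[-\pi/2,3\pi/2]$, such that $\sigma_{\pi/2}$ is contractible.*

*Proof.* We first work with the averaged system

$$\dot s=v,\qquad \dot q=J+v\sin\varphi,\qquad \dot J=-\gamma\cos q-vJ\cos\varphi-(v^2+\kappa)\sin\varphi\cos\varphi .\tag{5}$$

Its state is $(s,q,J)$, its controls are $v\in\mathbb R$ and $\kappa\ge0$, and $\gamma$ is the acceleration of gravity.

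*Step 1. An auxiliary equilibrium.* For $\gamma=0$, $v=0$, $\kappa=1$, the point $P_0=(s_*,y_*,0)$ is an equilibrium. With $\psi=\varphi-\pi/2$, the linearization for the input $v$ is

$$\dot s=v,\qquad\dot\psi=J+(1-\alpha'(s_*))v,\qquad\dot J=\psi .$$

It is controllable because $\alpha'(s_*)\ne1$.

For small $\gamma>0$, the equation $\gamma\cos q+\sin\varphi\cos\varphi=0$ gives a nearby equilibrium $P_\gamma=(s_*,y_\gamma,0)$. There $\cos q$ and $\cos\varphi$ have opposite signs, so $y_\gamma$ lies strictly between $\pi/2$ and $y_*$. Choose $\delta$ so small that, for all small $\gamma$, local steering to $P_\gamma$ with $\kappa=1$ applies in the $4\delta$-neighborhood of $P_0$.

*Step 2. Following the first-order system.* Take the controls $(b,k)$ of Lemma 3.1, and let $T$ bound their durations. Let $\gamma=0$. For $\Lambda\ge2$ put

$$\frac{d\tau}{dt}=\omega(\tau)=\Lambda^{-1}e^{\Lambda(\tau-T)},\qquad v=\omega b,\qquad \kappa=\Lambda\omega^2k,\qquad J=\omega j .$$

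Then (5) becomes $ds/d\tau=b$ and

$$\frac{dq}{d\tau}=j+b\sin\varphi,\qquad \frac{dj}{d\tau}=-(\Lambda+b\cos\varphi)j-(b^2+\Lambda k)\sin\varphi\cos\varphi .$$

The last term is at most $\Lambda/2$ in absolute value, so $j(0)=0$ implies $|j|\le1$. Consequently,

$$\frac{d}{d\tau}\Bigl(q+\frac j\Lambda\Bigr)=b\sin\varphi-k\sin\varphi\cos\varphi+O(\Lambda^{-1}).$$

By Gronwall's inequality, $q$ differs from the solution of (4) by $O(\Lambda^{-1})$, uniformly in $p\in K$. Also $|J|\le\Lambda^{-1}$. Fix $\Lambda$ so that all end points are within $3\delta$ of $P_0$.

Keep these controls, and take $\gamma>0$ so small that the end points remain within $4\delta$ of $P_0$ and $|y_\gamma-y_*|\le\delta$. Append local steering to $P_\gamma$. The substitution

$$(t,v,J,\kappa)\mapsto\bigl(\sqrt\gamma\,t,\ v/\sqrt\gamma,\ J/\sqrt\gamma,\ \kappa/\gamma\bigr)$$

makes the gravity equal to $1$. From now on (5) is considered with unit gravity. We have obtained a continuous family of its motions $\rho_p$ from $(p,0)$ to $P_\gamma$, $p\in K$. The member that starts at $P_\gamma$ is stationary.

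*Step 3. Passing from $P_\gamma$ to the upright position.* Join $(0,\pi/2,0)$ to $P_\gamma$ by a path of equilibria $(p_\theta,0)$, $\theta\in[0,1]$, with controls $v=0$, $\kappa=\kappa_\theta$. First move $s$ from $0$ to $s_*$, keeping $q=\pi/2$ and $\kappa_\theta=0$. Then move $q$ from $\pi/2$ to $y_\gamma$, with

$$\kappa_\theta=-\frac{\cos q}{\sin\varphi\cos\varphi}\ge0 .$$

All points $p_\theta$ belong to $K$.

Write $\kappa=\kappa_\theta e^\nu$ and regard $(v,\nu)$ as the inputs. If $\kappa_\theta>0$, the input vectors of the linearization span $(1,\sin\varphi,0)$ and $(0,0,1)$, and the system matrix maps the latter to $(0,1,0)$. If $\kappa_\theta=0$, the linearization is $\dot s=v$, $\delta\dot q=J+v\cos\alpha$, $\dot J=\delta q$. In both cases it is controllable.

Divide the interval between $\theta$ and $\theta'$ into a fixed large number of equal parts and use local steering on each. This gives a continuous family of motions $\eta_{\theta,\theta'}$ from $(p_\theta,0)$ to $(p_{\theta'},0)$, stationary when $\theta=\theta'$.

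Put $\sigma'_q=\rho_{(0,q)}\eta_{1,0}$. The loops $\eta_{0,\theta}\,\rho_{p_\theta}\,\eta_{1,0}$ deform $\sigma'_{\pi/2}$ into $\eta_{0,1}\eta_{1,0}$, and the loops $\eta_{0,\theta}\eta_{\theta,0}$ contract the latter. This proves the analogue of the lemma for (5).

*Step 4. Return to system (1).* The motions $\sigma'_q$ and the contraction of $\sigma'_{\pi/2}$ form one compact family with uniformly bounded controls. Extend the controls by zero to a common interval $[0,T']$.

Cut off $v$ and $\sqrt{2\kappa}$ near the ends of this interval and mollify them, in the same way for all members. We obtain smooth functions $v_1$, $v_2$, supported in $(0,T')$ and continuous in the parameter together with their derivatives. They can be made arbitrarily close to $v$ and $\sqrt{2\kappa}$ in $L^2$, uniformly over the family.

In (1), give the pivot the velocity $v_1+v_2\sin\Omega t$. As $\Omega\to\infty$, the primitives of this function and of its square converge uniformly to those of $v_1$ and $v_1^2+v_2^2/2$. The equations for $(s,q,J)$ are affine in $(v,v^2)$. Integration by parts and Gronwall's inequality therefore show that the solutions converge, uniformly over the family, to those of (5) with controls $(v_1,v_2^2/2)$.

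Thus all end points can be placed as close to $\mu$ as we wish, and we append local steering to $\mu$. The member with zero controls remains stationary. We obtain both the family $\sigma_q$ and the contraction of $\sigma_{\pi/2}$. ∎

## 4. The damped system and the feedback

Consider the function

$$E=\tfrac12(1+\cos^2\varphi)v^2+\tfrac12J^2+\sin q+\tfrac12s^2 .$$

Along (1) we have $\dot E=v\,[(1+\cos^2\varphi)u+R]$, where

$$R=s+\cos q\sin\varphi-(J+v\sin\varphi)^2\cos\varphi+\alpha'v^2\sin\varphi\cos\varphi .$$

Introduce a new control $w$ by

$$u=-\frac{R+v}{1+\cos^2\varphi}+w,\qquad\text{so that}\qquad \dot E=-v^2+(1+\cos^2\varphi)\,vw .\tag{6}$$

In this section "control" means $w$. Solutions with $w=0$ are called *damped*, and their flow is denoted by $\Phi_t$. The system commutes with the *shift* $q\mapsto q+2\pi$, and the sets $\{E\le h\}$ are compact modulo the shift. By (6), solutions with $w\in L^1$ do not blow up in forward time.

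**Lemma 4.1.** *Every damped solution tends to an equilibrium $z(q)$ with $\cos q=0$. There is a homeomorphism $c$ of $\mathbb R$ onto a closed invariant set $A$ with the following properties.*

1. *$c(0)=\mu$, $c(1/2)=z(3\pi/2)$, and $c(a+1)$ is the shift of $c(a)$. Outside $\mathbb Z+\frac12$ the map $c$ is a smooth immersion.*
2. *The arc $c((0,1))$ lies in $W=\{E<1,\ \pi/2<q<5\pi/2\}$.*
3. *For every $h$, the damped solutions starting in $\{E\le h\}$ approach $A$ uniformly. They satisfy $|q(t)-q(0)|\le D(h)$ for all $t\ge0$, with some constant $D(h)$.*

*Proof.* Suppose that $v=0$ on a time interval. Then $s$ is constant, $R=0$ and $\dot q^2=\mathrm{const}-2\sin q$. After this substitution, $R$ is a trigonometric polynomial in $q$ with second harmonic $\frac32\sin(2q-\alpha)$. Hence $q$ is constant, and then $J=\cos q=s=0$. The first statement follows from LaSalle's principle.

The characteristic polynomial at $\mu$ is

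$$(2\lambda^2+\lambda+1)(\lambda^2-1)-\beta^2\lambda^4,\qquad\beta=\cos\alpha(0).$$

For every $\beta\in[0,1]$ it has degree four and no roots on the imaginary axis. So, as for $\beta=0$, exactly one root has positive real part. Its eigenvector satisfies $(\lambda^2-1)\delta q=\beta\lambda^2\delta s$, whence $\delta q\ne0$.

On the two branches of the unstable manifold $E<1$, so $q\not\equiv\pi/2\pmod{2\pi}$ there. The branches therefore tend to $z(3\pi/2)$ and $z(-\pi/2)$. Let $A$ be the union of all shifts of the closure of this manifold. A parametrization with properties 1 and 2 clearly exists.

Modulo the shift, the sets $\Phi_t(\{E\le h\})$ are compact and decrease with $t$. Their intersection consists of bounded complete orbits. Such an orbit tends to an equilibrium as $t\to-\infty$, and it is constant if that equilibrium is the minimum of $E$. So the intersection lies in $A$, which gives the uniform attraction.

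Finally, $E<1$ at the points of $A$ with $q\in\pi\mathbb Z$, and the same is true in a uniform neighborhood of $A$. After a time depending only on $h$, the solution stays in this neighborhood. From then on, either $q$ never meets $\pi\mathbb Z$, or $E<1$ after the first meeting. In the second case $q$ remains in an interval of length $2\pi$. This gives $D(h)$. ∎

The next step is to contract one period of $A$ to $\mu$. On a horizontal rail this is impossible, by the argument of Theorem 2.3.

**Lemma 4.2.** *There is a continuous family of motions $H_l$, $l\in[-1,1]$, from $c(g(l))$ to $\mu$. Here $g$ is a continuous nondecreasing map of $[-1,1]$ onto itself, $g(0)=0$, and $H_0$ has zero duration.*

*Proof.* We treat $l\ge0$; the other half is analogous. Let $L(x,x')$ denote local steering near $c(0)$ or $c(1)$. Then $L(x,\Phi_1x)$ is the damped motion of duration $1$, and we use this notation for that motion for every $x$.

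Let $Q$ be a small coordinate box centered at $\mu$ in which $L$ is defined. The set $Q\cap W$ is path connected, since contracting first $(v,J)$ and then $s$ to zero does not increase $E$.

Choose $\varepsilon>0$ so that the arcs $c([0,\varepsilon])$ and $z([\pi/2,\pi/2+\varepsilon])$ and their images under $\Phi_1$ lie in $Q$. Require the same for $c([1-\varepsilon,1])$ and the shift of $Q$. Join $x_0=\Phi_1z(\pi/2+\varepsilon)$ to $x_1=\Phi_1c(\varepsilon)$ by a path $x_\theta$ in $Q\cap W$.

Damped solutions in $W$ tend to $z(3\pi/2)$, uniformly on compact subsets. For $x$ in a compact subset of $W$ large enough for what follows, let $\Delta(x)$ be the following motion to $\mu$: damping for a fixed long time, local steering to $z(3\pi/2)$, and then $\sigma_{3\pi/2}$.

By Lemma 3.2, the motion of zero duration can be deformed into $\bar\sigma_{\pi/2}\sigma_{\pi/2}$. We continue through the following families.

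1. $\bar\sigma_q\sigma_q$, with $q$ going from $\pi/2$ to $3\pi/2$.
2. $\bar\sigma_q\,L(z(q),\Phi_1z(q))\,\Delta(\Phi_1z(q))$, with $q$ going from $3\pi/2$ to $\pi/2+\varepsilon$.
3. $\bar\sigma_q\,L(z(q),x_0)\,\Delta(x_0)$, with $q$ going from $\pi/2+\varepsilon$ to $\pi/2$. After this we contract the factor $\bar\sigma_{\pi/2}$.
4. $L(c(\theta\varepsilon),x_\theta)\,\Delta(x_\theta)$, with $\theta$ going from $0$ to $1$.
5. $L(c(a),\Phi_1c(a))\,\Delta(\Phi_1c(a))$, with $a$ going from $\varepsilon$ to $1-\varepsilon$.
6. $L(c(a),\Phi_1c(1-\varepsilon))\,\Delta(\Phi_1c(1-\varepsilon))$, with $a$ going from $1-\varepsilon$ to $1$.

Up to stationary pieces, each family begins where the preceding one ends. The initial state stays at $\mu$ in families 1–3 and moves monotonically along $c([0,1])$ in families 4–6. ∎

We now move the whole line $A$ towards $\mu$. For constants $h$ and $C$, an integer $N\ge1$ and a neighborhood $B$ of $\mu$, put

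$$G_a=\begin{cases}B,&|a|\le N,\\ \{E<h,\ |q|<2\pi(|a|-N)+C\},&|a|>N.\end{cases}$$

We say that a family of solutions indexed by $a\in\mathbb R$ *ends well inside* $G_a$ if each $G_a$ contains a ball about the corresponding end point, with a radius independent of $a$.

**Lemma 4.3.** *There are $h>1$ and $C\ge\pi$ such that, for all $N$, $B$ and $T_0>0$, there exist $T>T_0$, $d\in(0,\frac12)$ and a smooth function $w(a,t)$ on $\mathbb R\times[0,T]$ with the following properties.*

1. *$w=0$ for $t\le T_0$ and for $a=0$.*
2. *$w$ is independent of $a$ on each interval $|a-j-\frac12|\le d$, $j\in\mathbb Z$, and $w(a+1,t)=w(a,t)$ for large $|a|$.*
3. *The solutions starting at $c(a)$ with controls $w(a,\cdot)$ end well inside $G_a$.*

*Proof.* Let $l=j+\theta$, where $j\ge0$ is an integer and $\theta\in[0,1]$. Perform the shifted motion $H_\theta$ from $c(j+g(\theta))$ to $c(j)$. Continue with shifted copies of $H_1$, which lead to $c(j-1)$, $c(j-2)$, and so on. Stop after

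$$\min(j,\ N+1-\theta)$$

of these copies. A fractional number means that only the corresponding initial part of the last copy is performed.

The descriptions $(j,1)$ and $(j+1,0)$ give the same motion, so the family is continuous in $l$. For $j\le N$ the motion ends at $\mu$. For $j>N$ it ends on the copy of $H_1$ that starts at $c(j-N)$. Define the family for $l\le0$ in the same way, and extend all controls by zero to a common duration.

By Lemma 4.1, for $j\ge N$ the end points satisfy $E\le h-1$ and $|q|\le2\pi(j-N)+C-1$, and similarly for negative $l$. The constants $h$ and $C$ depend only on the motions $H_{\pm1}$, and not on $N$.

Modulo the shift, the family is $1$-periodic for large $|l|$. The following three changes can therefore be made with an arbitrarily small uniform error in the end points.

First, write the initial states as $c(\hat g(l))$, and replace $\hat g$ by the homeomorphism $(1-\varepsilon)\hat g+\varepsilon\,\mathrm{id}$, keeping the controls. The family is now indexed by its initial state $c(a)$.

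Second, starting at $c(a)$, apply $w=0$ for the time $T_0$, and then the control assigned to $\Phi_{T_0}c(a)\in A$. Both changes of parameter preserve each interval $[j,j+1]$, so the bounds on the end points remain valid.

Third, take a fine $1$-periodic grid containing $0$ and $1/2$. Approximate the controls at its nodes in $L^1$ by smooth functions supported in $(T_0,T)$, keeping the periodicity and the zero control at $a=0$. Interpolate by a smooth periodic partition of unity, each member of which equals $1$ near its node. ∎

The solutions of this family may pass through one point at the same time with different controls. We remove such coincidences by general position, following the idea of [16].

**Lemma 4.4.** *Let $h$ and $C$ be as in Lemma 4.3. For all $N$ and $B$ there are $T>0$, $h_1>h$ and a bounded, uniformly continuous function $U(x,t)$ on $\mathbb R^4\times[0,T]$, Lipschitz in $x$, which vanishes for $x=\mu$ and for $E\ge h_1-1$. Under the feedback $w=U$, the solutions starting at $c(a)$ end well inside $G_a$.*

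*Proof.* Each damped solution tends to an equilibrium with a controllable linearization. So the linearization along the solution is controllable on a sufficiently long interval. Since $A$ is compact modulo the shift, there are $T_0$ and $\psi_1,\dots,\psi_n\in C_c^\infty(0,T_0)$ with the following property. For every initial point in $A$, the state at time $T_0$ under the control $\sum\xi_i\psi_i$ is a submersive function of $\xi\in\mathbb R^n$ in a fixed neighborhood of $0$.

Apply Lemma 4.3 with this $T_0$. Let $\Psi(a,t,\xi)$ be the solution starting at $c(a)$ with the control $w(a,\cdot)+\sum\xi_i\psi_i$. For $t\ge T_0$ and small $\xi$, the derivative $\Psi_\xi$ is surjective. The $q$-component of $\Psi$ differs from $2\pi a$ by a bounded amount. So there is an integer $M$ such that

$$|\Psi(a,t,\xi)-\Psi(a',t,\xi')|\ge1\quad\text{for }|a-a'|\ge M-2\tag{7}$$

and all small $\xi,\xi'$.

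Choose a smooth function $\ell$ with $\ell(0)=0$ and $\ell(a+1)=\ell(a)+1$, such that $\ell'=0$ on the intervals $|a-j-\frac12|\le d$ and $\ell'>0$ elsewhere. Put

$$f(a)=\Bigl(\sin\frac{2\pi\ell(a)}M,\ 1-\cos\frac{2\pi\ell(a)}M\Bigr).$$

The values of $f$ lie on a circle through the origin. For a small $n\times2$ matrix $Z$, let $X(a,t)=\Psi(a,t,Zf(a))$, and let $\tilde w(a,t)$ be the corresponding control. These solutions still end well inside $G_a$. Moreover, $X(0,t)=\mu$ and $\tilde w(0,t)=0$.

We claim that, for almost every small $Z$ and all $t\in[0,T]$,

$$X(\cdot,t)\text{ is injective},\qquad \partial_aX(a,t)\ne0\ \text{ for }a\notin\mathbb Z+\tfrac12 .\tag{8}$$

*The case $t\le T_0$.* The function $f$ is constant near the points where $c$ may fail to be an immersion, so $|f(a)-f(a')|\le C_1|c(a)-c(a')|$. Gronwall's inequality in reversed time gives

$$|c(a)-c(a')|\le C_2\bigl(|X(a,t)-X(a',t)|+\|Z\|\,|c(a)-c(a')|\bigr).$$

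For small $Z$ this implies (8).

*Injectivity for $t\ge T_0$.* By (7) we may assume that $0<|a-a'|<M-2$, so that $|\ell(a)-\ell(a')|<M$. If $\ell(a)=\ell(a')$, the two controls coincide, and the solutions are distinct by uniqueness.

Otherwise $f(a)$ and $f(a')$ are distinct points of a circle through the origin. Hence some linear form $\nu$ vanishes at exactly one of them. The variations $\delta Z=\xi\otimes\nu$ show that $X(a,t)-X(a',t)\in\mathbb R^4$ is a submersive function of $Z$. The triples $(a,a',t)$ are covered by countably many manifolds of dimension at most $3$ on which this function is smooth; half-integer values of $a$ or $a'$ are treated separately. Since $3<4$, Sard's theorem shows that for almost every $Z$ the function has no zeros.

*The derivative for $t\ge T_0$.* If $\ell'(a)=0$, then $\partial_aX$ solves the homogeneous variational equation with initial value $c'(a)\ne0$, so it does not vanish. If $\ell'(a)>0$, choose $\nu$ with $\nu(f(a))=0$ and $\nu(f'(a))\ne0$. The same variations show that

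$$\partial_aX=\Psi_a+\Psi_\xi Zf'(a)$$

is submersive in $Z$, and Sard's theorem applies again. This proves (8).

Fix such a $Z$. Then, for some constant $C_3$,

$$|\tilde w(a,t)-\tilde w(a',t)|\le C_3|X(a,t)-X(a',t)| .\tag{9}$$

Indeed, by (7) and the $M$-periodicity for large $|a|$, it suffices to consider a compact set of triples $(a,a',t)$. If (9) failed, injectivity would give a sequence of triples with unbounded ratio that converges to some $(a,a,t)$. For half-integer $a$ this is impossible because $\tilde w$ is locally independent of $a$. For other $a$ it is impossible because $\partial_aX\ne0$.

Now put

$$U(x,t)=\chi(E(x))\,\inf_{a\in\mathbb R}\bigl\{\tilde w(a,t)+C_3|x-X(a,t)|\bigr\}.$$

Here $\chi$ is a smooth cutoff that equals $1$ at all values $E(X(a,t))$ and vanishes for large arguments. By (9), $U(X(a,t),t)=\tilde w(a,t)$, so the curves $X(a,\cdot)$ are solutions of the closed-loop system. The function $U$ is bounded because every sublevel set of $E$ lies within a bounded distance of the curve $X(\cdot,t)$. Its other properties are immediate from the formula. ∎

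*Proof of the implication (c) ⇒ (b) in Theorem 2.2.* Let $h$ and $C$ be as in Lemma 4.3, let $D=D(h)$, and fix $N$ with

$$2\pi N\ge C+2D+20 .$$

Choose a smooth feedback $w_0(x)$ with compact support in $\{E<h,\ 0<q<\pi\}$, such that $w_0(\mu)=0$ and the linearization at $\mu$ is Hurwitz. Let $V$ be a quadratic Lyapunov function for this linearization. Let $B$ be a sublevel set of $V$ so small that $V$ decreases exponentially in $B$ under $w_0$. Take $U$, $T$ and $h_1$ from Lemma 4.4.

By Gronwall's inequality there is $\varepsilon\in(0,\frac12)$ such that, under $U$, the solutions starting within $2\varepsilon$ of $c(a)$ end well inside $G_a$. By Lemma 4.1 there is $T_3$ such that $\Phi_{T_3}(\{E\le h_1\})$ lies within $\varepsilon$ of $A$.

We replace the feedback $U$ on $[0,T]$ and the feedback $0$ on $[0,T_3]$ by smooth feedbacks $U_1$ and $U_3$. Both vanish for $E\ge h_1$. Both coincide with $w_0$ near the ends of their time intervals, and at all times on a small sublevel set $B_0\subset B$ of $V$. To obtain them, mollify $U$, and patch each feedback with $w_0$ by cutoffs.

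Since $U(\mu,t)=w_0(\mu)=0$, the changes can be made arbitrarily small in the norm $\int\sup_x|\cdot|\,dt$. Gronwall's inequality involves only the Lipschitz constants of the unmodified systems. We may therefore assume that:

- under $U_1$, every solution starting within $2\varepsilon$ of $c(a)$ ends in $G_a$;
- on $\{E\le h_1\}$, the time-$T_3$ map of $U_3$ differs from $\Phi_{T_3}$ by less than $\varepsilon$.

Finally, choose $T_2$ so that $w_0$ takes $B$ into $B_0$ in time $T_2$. One period of the feedback consists of three stages: $U_1$ for the time $T$, then $w_0$ for the time $T_2$, then $U_3$ for the time $T_3$. Together with (6), this defines a smooth periodic feedback $u$. On $B_0$ it does not depend on $t$, and solutions in $B_0$ stay there and tend to $\mu$ exponentially.

Consider any solution. While $E>h_1$ it is damped, so it enters the positively invariant set $\{E\le h_1\}$. After the next complete third stage it is within $2\varepsilon$ of some point $c(a)$.

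If $|a|\le N$, the next two stages bring the solution into $B$ and then into $B_0$.

Let $|a|>N$. After the first stage, $E<h$ and $|q|<2\pi(|a|-N)+C$. During the second stage $E\le h$, and the solution is damped except possibly when $0<q<\pi$. Apply Lemma 4.1 from its last visit to the support of $w_0$, or from the start of the stage if there is no such visit. Since $C\ge\pi$, the bound on $|q|$ grows by at most $D$, regardless of $T_2$. During the third stage it grows by at most $D+1$.

At the end of the period the solution is within $2\varepsilon<1$ of some point $c(a')$. The $q$-component of $c(a')$ differs from $2\pi a'$ by less than $3\pi$. Hence

$$2\pi|a'|\le2\pi(|a|-N)+C+2D+2+3\pi\le2\pi(|a|-1).$$

So every solution enters $B_0$ after finitely many periods. All the times in this argument are bounded uniformly over bounded sets of initial states and over all initial moments. Therefore $\mu$ is uniformly globally asymptotically stable. ∎

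## 5. Conclusion and discussion

For the rails considered here, convexity of a tractrix is the only obstruction to global stabilization. The horizontal rail is a borderline case, since both of its tractrices are straight. By Corollary 2.4, the obstruction persists on every convex rail. It disappears after any nontrivial perturbation of the horizontal rail on a bounded interval, however short the interval and however small the perturbation in $C^\infty$.

Theorem 2.3 explains why this does not contradict the robustness of the Ważewski method. In formula (3), gravity competes with a term proportional to $v^2$. If the speed of the pivot is bounded in advance, gravity dominates on every rail sufficiently close to the horizontal one. A small bump can be used only at high speed. We do not know whether the order $\alpha_0^{-1/2}$ of our bound is attained.

The construction is an existence proof. It gives no estimate of the period or of the size of the feedback, and it lets the rod pass below the rail, so it does not apply to the systems with impacts discussed in [3]. The feedback is also non-periodic in $q$: the pendulum unwinds its accumulated turns before it comes to rest. It remains open whether condition (c) is sufficient for global stabilization by a feedback that does not depend on time.
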